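\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\nx}{\mathit{next}}

\title{Unavoidable Regret in Coordination Games on Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A coordination game on a directed graph may have no pure Nash
  equilibrium. We determine by how much equilibrium can fail in games
  without bonuses. There is always a colouring in which no node can gain
  more than a third of its indegree by deviating. For every
  $\Delta\geq 3$ we construct an unweighted game with three colours and
  indegree at most $\Delta$ in which every colouring lets some node gain
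  at least $\lfloor \Delta/3\rfloor$. Such games need a number of nodes
  exponential in $\Delta$, and for each fixed $\Delta$ it is NP-hard to
  tell them from games that have a strong equilibrium. With three
  colours, or with at most two colours per node, the same threshold holds
  for deviations of coalitions.
\end{abstract}

\section{Introduction}

This paper concerns the coordination games of Apt, Simon and Wojtczak
\cite{ASW16}. The players are the nodes of a directed graph. Each of them
has its own set of colours, picks one, and earns a unit for every
in-neighbour that made the same choice. More general versions allow weights
on the edges and bonuses for particular colours.

It was shown in \cite{ASW16} that strong equilibria exist on DAGs, on
colour complete graphs, on graphs whose strongly connected components
(SCCs) are simple cycles, and when there are two colours. With three
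colours a pure Nash equilibrium may not exist, and in general its existence
is NP-complete to decide. Further classes of graphs were treated in
\cite{SW16,ASW22}. These results are about exact equilibria. We ask how
far the two negative ones can be strengthened. Call the most that a node
can gain by changing its colour its \emph{regret}. How large a regret can
a game force in every colouring?

Approximate equilibria have been studied in neighbouring models. Rahn and
Sch\"afer \cite{RS15} consider multiplicative approximation on undirected
graphs. Anshelevich and Sekar \cite{AS14} allow directed graphs but make
every colour available to every player. They obtain the factor $1.618$,
and the tight factor $\sqrt 2$ for three colours. With private colour sets
no constant factor is possible (Example~\ref{exa:triangle}), so we measure
gains additively.

Unweighted coordination games are also \bfe{Lipschitz games} in the sense
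of Azrieli and Shmaya \cite{AS13}. In such games a pure approximate
equilibrium can be obtained by sampling from a mixed equilibrium, an idea
of Kalai \cite{Kal04}. With $n$ nodes and indegree at most $\Delta$ this
gives regret $O(\sqrt{\Delta\log n})$, which suggests that regret becomes
negligible in comparison with $\Delta$ when $\Delta$ is large. Our main
example shows that this is false when $n$ is unrestricted. Its
combinatorial core comes from Thomassen's digraphs without even cycles
\cite{Tho85}.

\subsection{Plan of the paper and the results}

Sections~\ref{sec:prelim} and~\ref{sec:games} contain the definitions.
Section~\ref{sec:nash} treats deviations of single players,
Section~\ref{sec:strong} deviations of coalitions, and
Section~\ref{sec:complexity} the associated decision problems.
Section~\ref{sec:conc} lists what remains open.

For unweighted games without bonuses and of indegree at most
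$\Delta\geq 3$ we prove the following.
\begin{itemize}
\item The largest regret that a game can force is exactly
  $\lfloor\Delta/3\rfloor$. The upper bound holds for any number of
  colours and is met by a polynomial time algorithm. The lower bound needs
  only three colours.
\item The smallest games that force this regret have $2^{\Theta(\Delta)}$
  nodes.
\item For each fixed $\Delta$ it is NP-hard to distinguish the games that
  force this regret from those that have a strong equilibrium.
\end{itemize}
Without a bound on the indegree, unweighted games with $n$ nodes can force
regret $\Omega(\sqrt n)$.

For coalitions we prove bounds that depend on the number of colours. They
are tight for three colours, and when each node has at most two colours.
They also contain the existence results of \cite{ASW16} for DAGs, for two
colours and for SCCs that are simple cycles. For four or more colours and
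unrestricted colour sets we do not determine the exact threshold for
coalitions.

\section{Preliminaries}
\label{sec:prelim}

Consider a finite strategic game with payoff functions $p_i$. For a joint
strategy $s$ we write $(c,s_{-i})$ for the result of replacing the strategy
of player $i$ by $c$. The \bfe{regret} of $i$ in $s$ is
$\max_c p_i(c,s_{-i})-p_i(s)$, where $c$ ranges over the strategies of $i$.

A \bfe{tolerance} is a vector $\tau$ of non-negative reals, one for each
player. A single number stands for a constant vector. We call $s$ a
\bfe{$\tau$-equilibrium} if the regret of each player $i$ is at most
$\tau_i$.

Let $s'\neq s$ and $K=\{i\mid s'_i\neq s_i\}$. The deviation of the
coalition $K$ from $s$ to $s'$ is \bfe{$\tau$-profitable} if
$p_i(s')>p_i(s)+\tau_i$ for all $i\in K$. If there is no such deviation
from $s$, then $s$ is a \bfe{$\tau$-strong equilibrium}. For $\tau=0$ the
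two notions are those of a (pure) Nash equilibrium and a strong
equilibrium.

\section{Coordination games on directed graphs}
\label{sec:games}

We recall the model of \cite{ASW16}. Let $G=(V,E)$ be a finite directed
graph without self loops or parallel edges, with a non-negative weight on
each edge. If $j\to i$ is an edge, then $j$ is a \bfe{neighbour} of $i$.
For $X\subseteq V$ let $w_i(X)$ be the total weight of the edges from $X$
to $i$. The \bfe{indegree} of $i$ is $d_i:=w_i(V)$. Its \bfe{inner
indegree} $D_i$ is $w_i(X)$, where $X$ is the SCC that contains $i$.

Each node $i$ has a finite non-empty set $A(i)$ of colours and a
\bfe{bonus} $\beta(i,c)\geq 0$ for each $c\in A(i)$. We put
$V_c:=\{i\mid c\in A(i)\}$. In the resulting \bfe{coordination game} the
strategies of $i$ are the colours in $A(i)$, joint strategies are called
\bfe{colourings}, and
\[
p_i(s):=w_i(\{j\mid s_j=s_i\})+\beta(i,s_i).
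\]
We call a game \bfe{plain} if all weights are $1$ and all bonuses are $0$.
This is the main case in \cite{ASW16}. In a plain game all gains are
integers.

Our examples use the colours $0,1,2$, with arithmetic modulo $3$. A
\bfe{source of colour $t$} is a node with no neighbours and the single
colour $t$. A node of \bfe{type $t$} has the colour set $\{t,t-1\}$. It is
\bfe{on} when it selects $t$ and \bfe{off} when it selects $t-1$; we refer
to this as its state. Note that a node of type $t$ and a node of type
$t+1$ have the same colour exactly when the first is on and the second is
off.

\begin{example}\label{exa:triangle}
For $t=0,1,2$ take a node $v_t$ of type $t$, an edge $v_{t-1}\to v_t$ of
weight $W\geq 2$, and an edge of weight $1$ to $v_t$ from a source of
colour $t$. For $W=2$ this is the weighted game without a Nash equilibrium
from the concluding section of \cite{ASW16}, with sources in place of
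bonuses.

In every colouring some $v_{t-1}$ and $v_t$ are in the same state. If both
are off, $v_t$ can raise its payoff from $0$ to $1$. If both are on, it can
raise it from $1$ to $W$. As $W$ is arbitrary, no multiplicative guarantee
is possible. For $W=2$ the regret is a third of the indegree.

Now take $W=2$ and multiply all weights by $r$, so that regret $r$ is
forced. The two obvious ways of removing the weights both lose this
property. In \cite{ASW16} an edge of weight $w$ is simulated by $w$
intermediate nodes. These have indegree $1$, hence regret at most $1$
whatever they select. Once they are coloured, the other nodes can best
respond, which gives a $1$-equilibrium. Alternatively, one can replace each
$v_t$ by $2r$ copies and each source by $r$ copies, joining all copies of
adjacent nodes. Then switching on half of the copies of each $v_t$ gives a
Nash equilibrium. \hfill$\Box$
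\end{example}

\section{Approximate Nash equilibria}
\label{sec:nash}

We begin with the upper bound.

\begin{theorem}\label{thm:upper}
Every coordination game without bonuses has a colouring in which the regret
of each node $i$ is at most $d_i/3$. With $m$ colours it can be found using
$O(m(|V|+|E|))$ arithmetic operations.
\end{theorem}

\begin{proof}
Number the colours $1,\ldots,m$ and perform one round for each, in this
order. In round $c$ let $S$ initially consist of the uncoloured nodes of
$V_c$. As long as some $i\in S$ has a colour greater than $c$ in $A(i)$ and
satisfies $w_i(S)\leq d_i/3$, remove $i$ from $S$. Then give the colour $c$
to the nodes that remain in $S$. Each node is coloured at the latest in the
round of its greatest colour. A round takes linear time if we maintain the
numbers $w_i(S)$ and a queue of the removable nodes.

Suppose that node $i$ received the colour $c$, and let $e\in A(i)$ be
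another colour. If $e<c$, then $i$ was removed in round $e$. At that moment
$S$ contained all nodes that end up with the colour $e$, so by switching to
$e$ node $i$ gets at most $d_i/3$. If $e>c$, then $i$ stayed in $S$ in
round $c$ although it had a greater colour. So its payoff exceeds $d_i/3$,
and by switching to $e$ it gets less than $2d_i/3$. In both cases the gain
is at most $d_i/3$.
\end{proof}

By Example~\ref{exa:triangle} the constant $1/3$ is optimal for weighted
graphs. Our main result is that it stays optimal without weights, however
large the indegree is.

\begin{theorem}\label{thm:lower}
For every integer $r\geq 1$ there is a plain game with $2^{O(r)}$ nodes in
which every colouring gives some node regret at least $r$. The game has
three colours and at most two colours per node, and $d_i\leq 3r$ and
$D_i\leq 2r$ for all nodes $i$.
\end{theorem}

The proof needs two lemmas. Fix $r$, and for each colour $t$ fix a set
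$Z_t$ of $r$ sources of colour $t$. A \bfe{bundle} is a set of $2r$ nodes
of the same type. In a given colouring a bundle is on if all its nodes are
on, and off if all are off. In either case we call it \bfe{uniform}.

For a bundle $B$ of type $t$ let $\nx(B)$ be a bundle of new nodes of type
$t+1$, each having $B\cup Z_{t+1}$ as its set of neighbours. Let
$\neg B:=\nx(\nx(\nx(B)))$, which has the same type as $B$.

\begin{lemma}\label{lem:not}
Suppose that $B$ is uniform and that the $6r$ nodes created for $\neg B$
have regret less than $r$. Then $\neg B$ is uniform and its state is
opposite to that of $B$.
\end{lemma}

\begin{proof}
A node of $\nx(B)$ gets $r$ when it is on. When it is off, it gets the
number of nodes of $B$ that are on, which is $2r$ or $0$. So it would have
regret $r$ if it were in the same state as $B$. Hence $\nx(B)$ is uniform
and in the opposite state. Apply this three times.
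\end{proof}

Lemma~\ref{lem:not} says nothing about bundles that are not uniform, and
this is why copying the nodes failed in Example~\ref{exa:triangle}. Among
many nodes some bundle is always uniform. However, a contradiction requires
feeding its negation back to one of its own members, and a node has room
for only one such input. So we need a family of bundles, one for each node
and containing that node, of which at least one is always uniform.

Such families follow from Thomassen's digraphs that have large minimum
outdegree and no even cycle \cite{Tho85}. If the vertices of such a digraph
receive two labels, then some vertex has the same label as all its
successors, as otherwise following edges that change the label would close
an even cycle. We give a direct proof, which also bounds the size.

\begin{lemma}\label{lem:tree}
There are a set $T$ with $|T|<16^r$ and subsets $E_u\subseteq T$, for
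$u\in T$, with $u\in E_u$ and $|E_u|=2r$, such that every labelling of $T$
with two labels is constant on some $E_u$.
\end{lemma}

\begin{proof}
Let $T$ consist of the empty word $\lambda$ and of all words over
$\{0,1\}$ that start with $1$ and contain each letter fewer than $2r$
times. These words have length at most $4r-2$, so $|T|<16^r$.

Put $b(\lambda):=1$. For any other $u\in T$ let $b(u)$ be the letter that
differs from the last letter of $u$. Let $\bar u$ be obtained by appending
copies of $b(u)$ to $u$ until this letter occurs $2r$ times. All proper
prefixes of $\bar u$ lie in $T$. Define
\[
E_u:=\{x\mid \mbox{$x$ followed by the letter $b(u)$ is a prefix of
$\bar u$}\}.
\]
Then $|E_u|=2r$ and $u\in E_u$.

Given a labelling, build a word letter by letter, starting from $\lambda$.
If the current word has the same label as $\lambda$, append $1$, and
otherwise append $0$. The first letter is thus $1$. Stop as soon as some
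letter $b$ has occurred $2r$ times, and write the result as $ub^j$ with $j$
maximal. Either $u=\lambda$ and $b=1$, or $u$ ends with the other letter.
So $b=b(u)$ and the word we built is $\bar u$. The set $E_u$ consists of
the words to which we appended $b$, and these all have the same label.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Regard the elements of $T$ as nodes of type $0$, so that each $E_u$ is a
bundle. For each $u\in T$ create the bundle $\neg E_u$ and make it the set
of neighbours of $u$. Together with the sources this gives
$3r+(6r+1)|T|$ nodes. Every node has at most $3r$ neighbours, at most $2r$
of which are not sources.

Suppose that in some colouring all regrets are less than $r$. By
Lemma~\ref{lem:tree} some $E_u$ is uniform, and by Lemma~\ref{lem:not} the
bundle $\neg E_u$ is in the opposite state. Since $u\in E_u$, node $u$ has
payoff $0$ and would get $2r$ by switching. This is a contradiction.
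\end{proof}

Since gains in plain games are integers, the two theorems match exactly.

\begin{corollary}\label{cor:nash}
Let $\Delta\geq 3$. The least $\varepsilon$ such that every plain game of
indegree at most $\Delta$ has an $\varepsilon$-equilibrium is
$\lfloor\Delta/3\rfloor$.
\end{corollary}

The games of Theorem~\ref{thm:lower} are large, and they have to be. This
follows from the sampling argument of \cite{Kal04,AS13}, which we give in a
form that does not depend on the number of colours.

\begin{lemma}\label{lem:sample}
Every plain game with $n$ nodes and indegree at most $\Delta$ has an
$\varepsilon$-equilibrium for
$\varepsilon=2\sqrt\Delta+\sqrt{2\Delta\ln(2n)}$.
\end{lemma}

\begin{proof}
We may assume $\Delta\geq 1$. Draw $s$ from a mixed Nash equilibrium. For a
node $i$ let $X_c$ be the number of its neighbours that select $c$, and let
$Y_i:=\max_c|X_c-\mathbb{E}X_c|$. Then
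\[
\mathbb{E}Y_i^2\leq\sum_c\mathrm{Var}\,X_c\leq\sum_c\mathbb{E}X_c\leq\Delta .
\]
The variable $Y_i$ is a function of at most $\Delta$ independent choices,
and changing one of them changes it by at most $1$. By McDiarmid's
inequality \cite{McD89} such a function exceeds its mean by more than $t$
with probability at most $\exp(-2t^2/\Delta)$. Take
$t:=\sqrt{\Delta\ln(2n)/2}$. Then with probability at least $1/2$ we have
$Y_i\leq\sqrt\Delta+t$ for all $i$. The colour $s_i$ maximizes
$\mathbb{E}X_c$ over $A(i)$, so the regret of $i$ is at most $2Y_i$.
\end{proof}

So a plain game of indegree at most $\Delta$ that forces regret
$\lfloor\Delta/3\rfloor$ has $\ln n\geq(1/18-o(1))\Delta$. Together with
Theorem~\ref{thm:lower}, the smallest such games have $2^{\Theta(\Delta)}$
nodes.

In terms of $n$ alone, Lemma~\ref{lem:sample} bounds the forced regret by
$O(\sqrt{n\log n})$. We close this section with a lower bound that is
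within a factor $O(\sqrt{\log n})$ of it. The proof adapts the random
matching pennies game of Azrieli and Shmaya \cite[Theorem~2.8]{AS13}. Their
game has players who wish to mismatch. We use a random tournament instead,
together with a negative feedback that keeps it balanced.

\begin{theorem}\label{thm:dense}
For all sufficiently large $n$ there is a plain game with $n$ nodes and
three colours in which every colouring gives some node regret
$\Omega(\sqrt n)$.
\end{theorem}

\begin{proof}
Let $q$ be a large multiple of $4$, let $\gamma:=2^{-10}$, and let $U$ be a
set of $q$ nodes. Given a tournament on $U$, a vector $x\in\{-1,1\}^U$ and
an integer $h$ with $|h|\leq 2q$, put $F_u:=h+\sum_{v\to u}x_v$. We first
show that for some tournament
\begin{equation}\label{equ:large}
\sum_{u\in U}|F_u|>\gamma q^{3/2}/4\qquad\mbox{for all such $x$ and $h$.}
\end{equation}
Orient the edges independently and uniformly at random, and fix $x$ and
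$h$. Split $U$ into halves $U'$ and $U''$ and condition on the edges inside
the halves. The variables $F_u$ for $u\in U'$ are then independent, and
each is a shift of a binomial variable with parameters $q/2$ and $1/2$.
Hence $|F_u|\leq\gamma\sqrt q$ holds with probability at most
$(2\gamma\sqrt q+1)/\sqrt{q/2}\leq 2^{-8}$. The probability that it holds
for at least $q/4$ nodes of $U'$ is at most $2^{q/2}2^{-2q}$. There are
only $(4q+1)2^q$ pairs $(x,h)$, so some tournament satisfies
(\ref{equ:large}).

Take this tournament and give its nodes type $0$. Add a set $U_1$ of $4q$
nodes of type $1$, each having as neighbours $U$ and $q/2$ sources of
colour $1$. Add a set $U_2$ of $4q$ nodes of type $2$, each having as
neighbours $U_1$ and $2q$ sources of colour $2$. Finally, make $U_2$ and
$2q$ sources of colour $0$ additional neighbours of each node of $U$. The
sources are shared, so there are $27q/2$ nodes. Other values of $n$ are
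obtained by adding isolated nodes.

Let $R:=\gamma\sqrt q/32$ and suppose that in some colouring all regrets
are less than $R$. For $u\in U$ put $x_u:=1$ if $u$ is on and $x_u:=-1$
otherwise, and let $X:=\sum_u x_u$. Let $h$ be $2q$ minus the number of
nodes of $U_2$ that are on. Then $F_u$ is the payoff of $u$ for being on
minus its payoff for being off.

If $X\geq 2R$, then at least $q/2+R$ nodes of $U$ are on. This forces all
of $U_1$ to be off, and then all of $U_2$ to be on. So $h=-2q$, and all of
$U$ is off, a contradiction. The case $X\leq -2R$ is symmetric. Hence
$|X|<2R$. Each pair of nodes of $U$ is joined by exactly one edge, so
\[
\sum_{u\in U}x_uF_u=(X^2-q)/2+hX\leq 2R^2+4qR\leq 6qR .
\]
The regret of $u$ is $\max(0,-x_uF_u)$, so $|F_u|<x_uF_u+2R$. Summing over
$U$ gives $\sum_u|F_u|<8qR=\gamma q^{3/2}/4$, contrary to
(\ref{equ:large}).
\end{proof}

\section{Approximate strong equilibria}
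\label{sec:strong}

The lower bound of Theorem~\ref{thm:lower} applies to coalitions as well.
The next result shows that with three colours coalitions cannot force more.
Put
\[
\sigma_m:=\frac{1-3^{2-m}}{2}\qquad\mbox{and}\qquad\rho_m:=1-2^{2-m}.
\]
Thus $\sigma_2=\rho_2=0$, $\sigma_3=1/3$ and $\rho_3=1/2$.

\begin{theorem}\label{thm:strong}
Consider a coordination game with at most $m$ colours, where $m\geq 2$.
\begin{enumerate}[(i)]
\item If it has no bonuses, it has a $\tau$-strong equilibrium for
  $\tau_i=\sigma_m d_i$.
\item With arbitrary bonuses, it has a $\tau$-strong equilibrium for
  $\tau_i=\rho_m D_i$.
\end{enumerate}
If each node has at most two colours, then (i) and (ii) also hold with
$\sigma_3$ and $\rho_3$ in place of $\sigma_m$ and $\rho_m$.
\end{theorem}

The proof settles one colour and recurses on the others. Starting with
everybody on one colour and letting players leave it, and reducing three
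colours to two, are ideas that Anshelevich and Sekar \cite{AS14} used for
multiplicative approximation. We need a simple observation first.

\begin{lemma}\label{lem:mono}
\mbox{}
\begin{enumerate}[(a)]
\item If there is a $\tau$-profitable deviation from $s$, then there is one
  in which all members of the coalition switch to the same colour.
\item If $s$ is a $\tau$-strong equilibrium, then for every colour $e$ each
  non-empty $C\subseteq V_e$ has a member $i$ with
  $p_i(s)\geq\beta(i,e)+w_i(C)-\tau_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a colour $e$ to which some member switches, and let only the
members that switch to $e$ deviate. Every node that had the colour $e$
after the original deviation still has it, so these members get at least as
much as before.

(b) If all of $C$ selects $e$ in $s$, any member will do. Otherwise let the
remaining members of $C$ switch to $e$. Each such $i$ then gets at least
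$\beta(i,e)+w_i(C)$, and one of them gains at most $\tau_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
By induction on $m$ we prove (i), and the version of (ii) in which
$\tau_i=\rho_m d_i$. For $m\geq 3$ let $\tau'$ be defined as $\tau$, with
$m-1$ in place of $m$.

Fix a colour $a$ and put $S:=V_a$. As long as there are a colour $e\neq a$
and a non-empty set $K\subseteq S\cap V_e$ such that
\begin{equation}\label{equ:peel}
\beta(i,e)+w_i\bigl(K\cup(V_e\setminus S)\bigr)>\beta(i,a)+w_i(S)+\tau_i
\qquad\mbox{for all $i\in K$,}
\end{equation}
remove $K$ from $S$. Let $S^*$ be the final set, and give its nodes the
colour $a$. Every other node has a colour different from $a$. So deleting
the nodes of $S^*$ and the colour $a$ leaves a game $\mathcal{G}'$, possibly
without players, with at most $m-1$ colours and no larger indegrees. If
$m=2$, it has only one colouring, which we take. If $m\geq 3$, we take a
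$\tau'$-strong equilibrium of it. This defines a colouring $s$ of the whole
graph. The nodes outside $S^*$ have the same payoffs in both games.

Suppose that $s$ is not a $\tau$-strong equilibrium. By
Lemma~\ref{lem:mono}(a) some coalition $C$ has a $\tau$-profitable
deviation to a single colour. Assume first that this colour is $e\neq a$.
If $C\cap S^*$ were non-empty, it would satisfy (\ref{equ:peel}) for
$S=S^*$, and the removals would not have stopped. So the deviation takes
place in $\mathcal{G}'$. This is impossible, since $\mathcal{G}'$ has one
colouring if $m=2$, and $\tau\geq\tau'$ if $m\geq 3$.

So $C$ switches to $a$, and all its members were removed from $S$. Consider
the first removed set $K$ that meets $C$. From now on $e$ is the colour
used to remove it, and $S$ is the set just before its removal. Then
$C\cup S^*\subseteq S$. Put $C':=C\cap K$ and $\alpha_i:=w_i(S\setminus K)$.
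The gain $g_i$ of a node $i\in C'$ satisfies
\begin{equation}\label{equ:gain}
g_i\leq\beta(i,a)+\alpha_i+w_i(C')-p_i(s).
\end{equation}
If $m=2$, all nodes of $K\cup(V_e\setminus S)$ have the colour $e$ in $s$.
So $p_i(s)$ is at least the left-hand side of (\ref{equ:peel}), and
$g_i<0$, a contradiction.

Let $m\geq 3$. Lemma~\ref{lem:mono}(b), applied to $C'$ and $e$ in
$\mathcal{G}'$, and (\ref{equ:gain}) give a node $i\in C'$ with
\begin{equation}\label{equ:one}
g_i\leq\beta(i,a)-\beta(i,e)+\alpha_i+\tau'_i .
\end{equation}
The set $K\cup(V_e\setminus S)$ is disjoint from $S\setminus K$, so its
weight is at most $d_i-\alpha_i$. Hence (\ref{equ:peel}) yields
\begin{equation}\label{equ:two}
\beta(i,a)-\beta(i,e)+2\alpha_i+w_i(K)<d_i-\tau_i .
\end{equation}
In case (ii) we get $g_i<d_i-\tau_i+\tau'_i=\tau_i$, because
$2\rho_m=1+\rho_{m-1}$. In case (i) there are no bonuses, and
(\ref{equ:gain}) also gives $g_i\leq\alpha_i+w_i(K)$. Adding this to
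(\ref{equ:one}) and using (\ref{equ:two}) we get
$2g_i<d_i-\tau_i+\tau'_i=2\tau_i$, because $3\sigma_m=1+\sigma_{m-1}$. In
both cases the deviation is not $\tau$-profitable, which completes the
induction.

If each node has at most two colours, we run the same induction for $m>3$
with $\tau'_i=\tau_i=d_i/3$, respectively $d_i/2$. Now the nodes of $K$
have only the colour $e$ in $\mathcal{G}'$. So
$p_i(s)\geq\beta(i,e)+w_i(C')$ for all $i\in C'$, and (\ref{equ:one}) holds
without the term $\tau'_i$. The computation is then the one for $m=3$.

It remains to replace $d_i$ by $D_i$ in (ii). As in \cite{ASW16}, we colour
the SCCs in a topological order, treating the edges from the already
coloured ones as additional bonuses. In the game on a single SCC node $i$
has indegree $D_i$, so this game has a $\tau$-strong equilibrium, and we
select one. Given a $\tau$-profitable deviation from the resulting
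colouring, take the first SCC that meets the coalition. The members in this
SCC have a $\tau$-profitable deviation in its game, a contradiction.
\end{proof}

Part (ii) gives an exact strong equilibrium when $m=2$, and when the graph
is a DAG. Since $\rho_m<1$, it also gives one for every plain game in which
all $D_i\leq 1$, that is, in which each SCC is a single node or a simple
cycle. These are three of the existence results of \cite{ASW16}. Combining
Theorems~\ref{thm:lower} and~\ref{thm:strong} shows exactly what happens
beyond them when there are three colours.

\begin{corollary}\label{cor:strong}
Consider plain games with three colours, or plain games with at most two
colours per node. The least $\varepsilon$ for which an
$\varepsilon$-strong equilibrium always exists is $\lfloor\Delta/3\rfloor$
for the games of indegree at most $\Delta$, where $\Delta\geq 3$. It is
$\lfloor D/2\rfloor$ for the games of inner indegree at most $D$, where
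$D\geq 2$. The same values hold for $\varepsilon$-equilibria.
\end{corollary}

\section{Complexity issues}
\label{sec:complexity}

The reduction in \cite{ASW16} uses five colours and shows that it is hard
to decide whether regret $0$ can be achieved. We show that, with three
colours, it is hard even to separate regret $0$ from the largest value that
Theorem~\ref{thm:upper} allows.

\begin{theorem}\label{thm:gap}
Fix $\Delta\geq 3$. For plain games with three colours and indegree at most
$\Delta$ it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item the game has a strong equilibrium,
\item every colouring gives some node regret at least
  $\lfloor\Delta/3\rfloor$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $r:=\lfloor\Delta/3\rfloor$. We use the bundles of
Section~\ref{sec:nash} and one more gadget. For disjoint bundles $B$ and
$C$ of type $0$ let $B\vee C$ be a bundle of new nodes of type $0$, each
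having as neighbours $r$ nodes of $B$, $r$ nodes of $C$ and the sources in
$Z_0$. If $B$ or $C$ is on, such a node gets at least $2r$ for being on and
at most $r$ for being off. If both are off, it gets $r$ for being on and
$2r$ for being off. So when its nodes have regret less than $r$, the bundle
$B\vee C$ is on in the first case and off in the second.

We reduce from 3-SAT. Let $\phi$ be a formula with three literals in each
clause. For each variable $x$ create a set $P_x$ of $4r-1$ nodes of type
$0$ without neighbours. For each bundle $B\subseteq P_x$ create $\neg B$.
We say that $B$ represents the literal $x$ and that $\neg B$ represents the
literal $\neg x$.

For each clause, and each triple $(L_1,L_2,L_3)$ of bundles representing
its three literals, create a new copy of the set $T$ of
Lemma~\ref{lem:tree}, consisting of nodes of type $0$. The set of
neighbours of a node $u$ of this copy is the bundle
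\[
H_u:=\neg\bigl(((E_u\vee L_1)\vee L_2)\vee L_3\bigr).
\]
All indegrees are at most $3r$, and there are $2^{O(r)}$ nodes for each
variable and clause. So the reduction takes polynomial time.

Suppose that in some colouring all regrets are less than $r$. Each $P_x$
contains a uniform bundle $B_x$. Make $x$ true if $B_x$ is on and false
otherwise. Assume that some clause is false under this assignment. By
Lemma~\ref{lem:not} its literals are represented by bundles $L_1,L_2,L_3$
that are off. In the copy of $T$ created for this clause and triple some
$E_u$ is uniform. The three disjunctions are then in the same state as
$E_u$, so $H_u$ is in the opposite state. Since $u\in E_u$, node $u$ has
regret $2r$, a contradiction. So if $\phi$ is unsatisfiable, the second
case of the theorem holds.

Now suppose that an assignment $\nu$ satisfies $\phi$. For each copy of $T$
choose $j$ such that $L_j$ represents a true literal. For each $u$ in that
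copy, call the nodes of the disjunction with the second argument $L_j$
\emph{special}, and delete the edges that enter them from the first
argument. Every cycle of the graph passes through a node $u$ of some copy
of $T$, and it reaches $u$ from $E_u$ through the first arguments of all
three disjunctions. So the deletions leave a DAG. Fix a topological order
of it.

Switch all nodes of $P_x$ on if $\nu(x)$ is true, and off otherwise. Let
each other node, in the topological order, select a best response in the
DAG. By Lemma~\ref{lem:not} every bundle that represents a true literal is
on, and hence all special nodes are on. We claim that this colouring is a
strong equilibrium of the original game. Consider any deviation, and the
first member $i$ of the coalition in the topological order. If $i$ is not
special, then it selected a best response and none of its neighbours
deviates, so it does not gain. If $i$ is special, then its $2r$ neighbours
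in $L_j\cup Z_0$ keep the colour $0$, so its payoff drops from at least
$2r$ to at most $r$. So the first case of the theorem holds.
\end{proof}

Regrets can be computed in polynomial time, so Theorems~\ref{thm:upper}
and~\ref{thm:gap} settle the existence problem for every tolerance.

\begin{corollary}
Fix $\Delta\geq 3$ and $\varepsilon\geq 0$, and consider plain games of
indegree at most $\Delta$. If $\varepsilon\geq\lfloor\Delta/3\rfloor$, an
$\varepsilon$-equilibrium always exists and can be found in polynomial
time. Otherwise it is NP-complete to decide whether one exists, already for
three colours.
\end{corollary}

\section{Conclusions}
\label{sec:conc}

For coordination games without bonuses, a third of the indegree is the
exact extent to which Nash equilibria can fail to exist. Removing the
weights does not lower this threshold, and the existence problem is hard at
every smaller tolerance. In the trade treaty interpretation proposed in
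\cite{ASW16}, the treaties can always be chosen so that no country can make
an additional share of more than a third of its import tax-free by
switching alone, and no smaller share can be guaranteed.

Two gaps remain when there are $m\geq 4$ colours and the colour sets are
unrestricted. For coalitions in games without bonuses, the best coefficient
of the indegree lies between $1/3$ and $\sigma_m<1/2$. In terms of the
inner indegree, the best coefficient lies between $1/2$ and $\rho_m<1$, and
we do not know it even for single players. In both cases the question is
whether three colours are already the worst case, as they are in
Corollary~\ref{cor:nash}.

\end{document}
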